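# ON THE COUPLING OF THE CONCAVE MAJORANT WITH ITS GAUSSIAN COUNTERPART IN MONOTONE REGRESSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – A smooth function with negative derivative is observed at $n$ equispaced points of $[0,1]$, with i.i.d. centered errors of unit variance. The error density is bounded, and continuous at zero and almost everywhere. We prove that the isotonic least squares estimator can be coupled with the estimator computed under Gaussian errors, so that the two are *exactly equal* at all but $O_{\mathbb P}(1)$ design points, if and only if $\mathbb P(|\varepsilon_1|>t)=o(t^{-3}\log^2t)$. The two concave majorants are then within $O_{\mathbb P}(1/n)$ of each other. Under the same tail condition, the law of the estimator factorizes asymptotically, in total variation, into an explicit Poisson process of short faces and a part that does not depend on the error density. This gives the limit of the total variation distance between the laws of the estimator under two such densities. The limit is smaller than one.

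*MSC:* 62E20; 62G20; 60G50

*Keywords:* Isotonic regression; Least concave majorant; Coupling; Total variation; Poisson process; Random walk excursion

## 1. Introduction

Consider the observations
$$y_i=\theta_i+\varepsilon_i,\qquad \theta_i=f(i/n),\qquad i=1,\dots,n.\tag{1.1}$$
Two assumptions are in force throughout.

**(F)** $f$ is twice differentiable on $[0,1]$, $f''$ is bounded and $\sup f'<0$.

**(E)** The $\varepsilon_i$ are i.i.d. with mean zero and variance one. They have a bounded density $p$, which is continuous at zero and almost everywhere.

Other variances reduce to this case by scaling. Let $F_n(t)=n^{-1}\sum_{i\le nt}y_i$, and let $\widehat F_n$ be the least concave majorant of the points $(k/n,F_n(k/n))$, $0\le k\le n$. Its left derivative $\widehat f_n$ is the isotonic least squares estimator, and we set $\widehat\theta_i=\widehat f_n(i/n)$. A superscript $\circ$ refers to the model with the same $f$ and standard Gaussian errors.

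We ask how much of the error distribution survives in $\widehat F_n$. Theorem 5.3 shows that the two models can be coupled so that
$$\#\{i:\widehat\theta_i\ne\widehat\theta_i^\circ\}=O_{\mathbb P}(1)$$
if and only if

**(T)** $\mathbb P(|\varepsilon_1|>t)=o\big(t^{-3}(\log t)^2\big)$ as $t\to\infty$.

A finite third moment is therefore enough. Theorem 5.1 identifies, under (T), what does depend on $p$: a Poisson process of short faces of $\widehat F_n$, asymptotically independent of the rest. Theorem 5.2 deduces the limit of the total variation distance between the laws of $\widehat F_n$ under two error densities.

The relation between $F_n$ and $\widehat F_n$ was studied by Kiefer and Wolfowitz [15] for densities and by Durot and Tocquet [8] for regression. The approach of [8] is to couple $F_n$ with a Gaussian process and to use that taking concave majorants contracts the supremum distance. Strong approximation also underlies the limit theorems for the $\mathbb L_r$-error of $\widehat f_n$ (Durot [6], with more than twelve moments) and for its supremum error (Durot, Kulikov and Lopuhaä [7], with four moments). The same is true of the bias bounds of [3] and the Berry–Esseen bounds of [13].

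This approach is limited by the distance between the partial sums. For non-Gaussian errors, the almost sure rate $(\log n)/n$ of Komlós, Major and Tusnády [16] cannot be improved [2]. For tails of order $t^{-3}$, the largest error alone forces a distance of order $n^{-2/3}$, which is the size of $\widehat F_n(t)-F_n(t)$ found in [8]. Our results show that, under (T), the majorants are subject to neither limitation: they can be coupled within $O_{\mathbb P}(1/n)$.

The closest earlier results concern constant $f$. There, the theory of Sparre Andersen and Spitzer [20] makes the partition of $n$ into face lengths distribution-free. Abramson and Pitman [1] give a Poisson description of the faces, and statistical consequences are drawn in [19]. These results rest on exchangeability, which fails under (F). For Brownian motion with parabolic drift, Groeneboom [12] describes the majorant by a Markov jump process. We know of no earlier comparison in total variation between error laws under a strictly monotone trend.

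The proof starts from the fact that the density of $\widehat F_n$ is a product over its faces. There are about $n^{1/3}$ faces, of typical length $n^{2/3}$. We compute the factor of a long face of length $\ell$ with relative error about $\ell^{-1/3}$. The sum of these errors is large, but the sum of their squares is small, and this turns out to suffice.

Section 2 collects properties of the faces. Section 3 introduces the limiting Poisson process. Section 4 treats a single long face, and Section 5 contains the global results.

## 2. The faces of the least concave majorant

In Sections 2–4 we assume (T). Let $S_m=\varepsilon_1+\dots+\varepsilon_m$, let $p_m$ be its density, and let $\varphi_m$ be the $\mathcal N(0,m)$ density. As $\mathbb E|\varepsilon_1|^{8/3}<\infty$, the local limit theorem [14, Section 4.5] gives the first of the bounds
$$\|p_m-\varphi_m\|_\infty\le Cm^{-5/6},\qquad \|p_m-\varphi_m\|_1\le Cm^{-1/4}.\tag{2.1}$$
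The second follows by splitting $2\int(\varphi_m-p_m)^+$ at $|x|=m^{7/12}$.

A *block* is a set $B=(i,i+\ell]$ of consecutive indices, and $\bar y_B,\bar\theta_B,\bar\varepsilon_B$ denote averages over $B$. A *face* is a pair $(B,a)$ where $B$ is a maximal block on which $\widehat\theta$ equals $a$. We call $\ell$ its length and $a$ its value. A block is *solid* if
$$z_k:=\sum_{j=1}^k(\bar y_B-y_{i+j})>0\qquad\text{for }0<k<\ell .$$

Almost surely, $(B,\bar y_B)$ is a face if and only if $B$ is solid, all blocks ending at $i$ have a larger average, and all blocks starting at $i+\ell+1$ have a smaller one. In particular, a face remains a face when the data are restricted to any block containing it. A partition into blocks is the partition into faces if and only if its blocks are solid and have decreasing averages. We also recall that
$$\widehat\theta_k=\min_{u\le k}\max_{v\ge k}\bar y_{[u,v]}=\max_{v\ge k}\min_{u\le k}\bar y_{[u,v]}.\tag{2.2}$$

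We identify $\widehat F_n$ with its *configuration*, the set of pairs $(\ell,a)\in\mathbb N\times\mathbb R$ given by its faces. The blocks are recovered by sorting the values. Densities of random finite sets are taken with respect to counting measure for the lengths and Lebesgue measure for the ordered values. Thus a Poisson process with finite intensity $\nu$ has density $e^{-|\nu|}\prod\nu(\ell,a)$, where $|\nu|$ is the total mass.

**LEMMA 2.1.** – *The configuration has density $\prod q_B(a)$, the product being over its faces, where, with $z_0=z_\ell=0$,*
$$q_B(a)=\ell\int_{(0,\infty)^{\ell-1}}\prod_{k=1}^{\ell}p(a-\theta_{i+k}-z_k+z_{k-1})\,dz.\tag{2.3}$$
*Moreover,*
$$p_\ell\big(\ell(a-\bar\theta_B)\big)-C\ell^4/n\le q_B(a)\le p_\ell\big(\ell(a-\bar\theta_B)\big).\tag{2.4}$$

*Proof.* – The map from $(a,z_1,\dots,z_{\ell-1})$ to $(y_j)_{j\in B}$ has Jacobian $\ell$. Hence $q_B$ is the density of $\bar y_B$ on the event that $B$ is solid, and the product formula follows by independence.

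Put $c_k=\sum_{j\le k}(\theta_{i+j}-\bar\theta_B)\in[0,C\ell^2/n]$ and $z'_k=z_k+c_k$. The integral in (2.3) becomes the integral of $\prod p(a-\bar\theta_B-z'_k+z'_{k-1})$ over $\{z'_k>c_k,\ 0<k<\ell\}$. Over all of $\mathbb R^{\ell-1}$, this function integrates to $p_\ell(\ell(a-\bar\theta_B))$. By Spitzer's cyclic lemma [20], the positive orthant carries a fraction $1/\ell$ of that amount. Each region $\{0<z_k'\le c_k\}$ carries at most $c_k\|p\|_\infty^2$. This gives (2.4). $\square$

We write $A\lesssim B$, or $A=\widetilde O(B)$, if for every $\eta>0$ we have $|A|\le C_\eta n^\eta B$ for large $n$, uniformly in the indices and variables concerned. Set
$$N=\lfloor n^{2/3}\rfloor,\qquad L=\lfloor n^{1/100}\rfloor,\qquad J=L^{1/12}.$$
A face is *short* if $\ell\le L$ and *long* otherwise.

By (T), there is a sequence $\kappa\to\infty$, with $\kappa\le\log\log n$, such that
$$n\,\mathbb P\big(|\varepsilon_1|>\beta\sqrt N\big)\to0,\qquad\text{where }\beta=\kappa^{-2}(\log n)^{2/3}.$$
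Any slower sequence tending to infinity works too, so we take one that also suits Gaussian errors. Put $\omega=\kappa(\log n)^{1/3}$. Then $\omega\beta$ and $\omega^{3/2}$ are both $o(\log n)$. For $1\le T\le n$, condition (T) gives
$$\mathbb E[|\varepsilon_1|^j;|\varepsilon_1|>T]\lesssim T^{j-3}\quad(j=0,1,2),\qquad \mathbb E[|\varepsilon_1|^3;|\varepsilon_1|\le T]\lesssim1.\tag{2.5}$$

Let $a^*$ be the point of $[f(1),f(0)]$ nearest to $a$. A pair $(B,a)$ is *$c$-regular* if
$$\max_{k\in B}|a^*-\theta_k|\le c\omega/\sqrt N\qquad\text{and}\qquad|a-a^*|\le c\omega/\sqrt\ell .$$
By (F), we can fix $W=\lceil C\omega N\rceil$ so that every 3-regular pair has $\ell\le W$, and has $a=a^*$ when $B\subset(W,n-W]$. Finally, let
$$T(a)=\beta\min\big(\sqrt N,\ \omega/|a-a^*|\big).$$

**LEMMA 2.2.** – *On an event $\mathcal E$ whose probability tends to one, every face $(B,a)$ is 1-regular and satisfies $\max_{k\in B}|\varepsilon_k|\le T(a)$. On the same event,*
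$$f(1)-\omega/\sqrt{n+1-k}\le\widehat\theta_k\le f(0)+\omega/\sqrt k\qquad\text{for all }k.\tag{2.6}$$

*Proof.* – Let $N'=\lceil N(\log n)^{1/3}\rceil$. Define $\mathcal E$ by the following conditions:

1. $|\varepsilon_k|\le\beta\sqrt{\min(k,n+1-k,N)}$ for all $k$;
2. $|S_m|\vee|S_n-S_{n-m}|\le\omega\sqrt m$ for all $m\le n$;
3. $|\bar\varepsilon_B|\le\omega/(2\sqrt N)$ for all blocks of length at least $N'$.

The first fails with probability at most $2\beta^{-2}+o(1)$. The second fails with probability $o(1)$, by the law of the iterated logarithm. For the third, let $\varepsilon'=\varepsilon_1\mathbb 1\{|\varepsilon_1|\le\beta\sqrt N\}$ and $\lambda=\omega/(4\sqrt N)$. By (2.5) and $\omega\beta=o(\log n)$, we have $\mathbb Ee^{\pm\lambda\varepsilon'}\le e^{\lambda^2}$ for large $n$. For the truncated errors, a given block therefore violates condition 3 with probability at most $2e^{-\lambda^2N'}\le2n^{-\kappa^2/16}$. A union bound gives $\mathbb P(\mathcal E)\to1$.

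Taking $u=1$ or $v=n$ in (2.2) gives (2.6). Applied at the endpoints of a face, (2.6) yields the second regularity condition and, with condition 1, the bound by $T(a)$.

For $k\ge N'$, taking $u=k-N'+1$ gives
$$\widehat\theta_k\le\theta_k+CN'/n+\omega/(2\sqrt N)\le\theta_k+\omega/\sqrt N .$$
For $k<N'$ we have $f(0)\le\theta_k+\omega/\sqrt N$. In both cases $\widehat\theta_k^{\,*}\le\theta_k+\omega/\sqrt N$. The lower bound is symmetric. $\square$

Let $A_B$ be the event that $(B,\bar y_B)$ is 3-regular and is a face for the data within distance $W$ of $B$. A family of faces is *$J$-sparse* if at most $J$ of them start in any block of length $W$.

**LEMMA 2.3.** –

(i) *If $B\subset(W,n-W]$ has length $\ell$, then $\mathbb P(A_B)\lesssim n^{-1}\ell^{-1/2}$.*

(ii) *$\mathbb E[\#\{\text{faces of length }\ell\};\mathcal E]\lesssim\ell^{-1/2}$.*

(iii) *The faces are $J$-sparse with probability tending to one.*

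*Proof.* – For $\mu\ge0$ let $P_m=\mathbb P(S_k\le\mu k\text{ for all }k\le m)$. The Sparre Andersen identity [9, XII.7] reads
$$\sum_{m\ge0}s^mP_m=\exp\sum_{k\ge1}\frac{s^k}{k}\,\mathbb P(S_k\le\mu k).$$
By (2.1), $\mathbb P(S_k\le\mu k)\le\frac12+Ck^{-1/4}+\mu\sqrt k$. Taking $s=1-1/(2m)$ and using that $P_m$ decreases, we get
$$P_m\le Cm^{-1/2}e^{C\mu\sqrt m}.\tag{2.7}$$

(i) The event $A_B$ implies three independent events. First, $B$ is solid and $|\bar y_B-\bar\theta_B|\le3\omega/\sqrt N$. By (2.4), this has probability $\lesssim(\ell N)^{-1/2}$. Second, the first $N$ running averages of the errors to the right of $B$ are at most $4\omega/\sqrt N$. Third, those to the left are at least $-4\omega/\sqrt N$. By (2.7), each of the last two events has probability $\lesssim N^{-1/2}$.

(ii) Let $d_i=\min(i,n-i,N)$. On $\mathcal E$, if a face ends at $i<n$, then
$$\bar\varepsilon_{(i-m,i]}\ge-3\omega/\sqrt{d_i}\quad\text{and}\quad\bar\varepsilon_{(i,i+m]}\le3\omega/\sqrt{d_i}\qquad\text{for all }m\le d_i.\tag{2.8}$$
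Each half of (2.8) has probability $\lesssim d_i^{-1/2}$, and by (2.4) a block is solid with probability at most $1/\ell$. For $i<W$ and $\ell\le W$, the block $(i,i+\ell]$ is thus a face, on $\mathcal E$, with probability $\lesssim(i+1)^{-1}\ell^{-1}$. These blocks contribute $\widetilde O(1/\ell)$, as do those at the other end. Part (i) covers the remaining blocks.

(iii) The expected number of indices outside $[N,n-N]$ that satisfy (2.8) is $\widetilde O(1)$. For $i_1<\dots<i_r$ in $[N,n-N]$, use each half of (2.8) only up to the midpoint between neighbouring indices. The probability that all $r$ indices satisfy (2.8) is then
$$\lesssim N^{-1}\prod_{j<r}\big((i_{j+1}-i_j)\wedge N\big)^{-1}.$$
So for each fixed $r$, the number of such indices in a block of length $W$ has $r$th factorial moment $\widetilde O(1)$. Markov's inequality with large $r$ and a union bound finish the proof. $\square$

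## 3. The limiting Poisson process

Let $\Pi$ be the Poisson process on $\mathbb N\times\mathbb R$ with intensity
$$\nu_p(\ell,a)=p_\ell\big(\ell(a-a^*)\big),\tag{3.1}$$
and denote its law by $\mathbf Q_p$. Points of length $\ell$ fall in $[f(1),f(0)]$ at the constant rate $p_\ell(0)$. Their expected number outside this interval is $1/\ell$. After translation, the part above $f(0)$ is the process of faces of an infinite random walk [1, Theorem 9]. By Chebyshev's inequality,
$$\nu_p\{|a-a^*|>x\}=\sum_\ell\ell^{-1}\mathbb P(|S_\ell|>\ell x)\le Cx^{-2}.\tag{3.2}$$
We write $\Pi_{\le b}$ and $\Pi_{>b}$ for the restrictions of $\Pi$ to lengths $\ell\le b$ and $\ell>b$.

**LEMMA 3.1.** – *We have $\mathbf Q_p\ll\mathbf Q_{\varphi_1}$, and $d_{TV}(\Pi_{>b},\Pi^\circ_{>b})\to0$ as $b\to\infty$. If $p$ and $p'$ satisfy (E) and (T) and define different laws, then $0<d_{TV}(\mathbf Q_p,\mathbf Q_{p'})<1$.*

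*Proof.* – By (2.1),
$$\int\Big(\sqrt{\nu_p(\ell,a)}-\sqrt{\nu_{\varphi_1}(\ell,a)}\Big)^2da\le C\frac{(p_\ell(0)-\varphi_\ell(0))^2}{\varphi_\ell(0)}+\frac{\|p_\ell-\varphi_\ell\|_1}{\ell}\le C\ell^{-7/6},$$
which is summable. The Hellinger affinity of two Poisson laws is $\exp(-\frac12\int(\sqrt\nu-\sqrt{\nu'})^2)$. This gives the convergence and the strict upper bound. Since $\nu_{\varphi_1}>0$, Kakutani's theorem gives absolute continuity. The distance is positive because $\nu_p(1,\cdot)$ determines $p$ almost everywhere. $\square$

Let $s_b^+$ and $s_b^-$ be the total lengths of the points of $\Pi_{\le b}$ with values above $f(0)$ and below $f(1)$, respectively. Set $\Phi_b(\Pi)=(\Pi_{>b},s_b^+,s_b^-)$.

**LEMMA 3.2.** – *The processes $\Pi$ and $\Pi^\circ$ can be coupled so that, almost surely, $\Phi_b(\Pi)=\Phi_b(\Pi^\circ)$ for all large $b$.*

*Proof.* – By Goldstein's theorem [10], two random sequences in a standard Borel space can be coupled to agree eventually if the total variation distance between their tails tends to zero. As $\Phi_{b+1}$ is a function of $\Phi_b$, it suffices to prove $d_{TV}(\Phi_b(\Pi),\Phi_b(\Pi^\circ))\to0$. The three components are independent, and Lemma 3.1 handles the first. We treat $s_b^+$; the argument for $s_b^-$ is the same.

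Fix a large $b_0$. The variable $s_b^+-s_{b_0}^+$ is independent of $s^+_{b_0}$. By Lemma 3.1, its law is close to its Gaussian counterpart, uniformly in $b$. It is thus enough to show that the latter law becomes invariant in total variation under a unit shift as $b\to\infty$.

In the Gaussian model, the number of points of length $\ell$ above $f(0)$ is Poisson with mean $1/(2\ell)$. Condition on the number with length in $\{2j,2j+1\}$, for every such pair in $(b_0,b]$, and on the points with unpaired lengths. The total length is then a constant plus a sum of independent Bernoulli variables with parameters $2j/(4j+1)\in[2/5,1/2]$. The number of these variables tends to infinity in probability. Their sum is unimodal and its largest atom tends to zero, which proves the invariance. $\square$

## 4. Local behaviour: the density of a long face

Let $q_B^*(a)$ be given by (2.3) with $p$ replaced by $p\,\mathbb 1_{[-T(a),T(a)]}$. Let $\mathbf e$ be a standard Brownian excursion. For $B=(i,i+\ell]$, define
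$$\Theta_B=\mathbb E\exp\Big(-\sum_{k=1}^{\ell-1}(\theta_{i+k}-\theta_{i+k+1})\sqrt\ell\,\mathbf e(k/\ell)\Big),\qquad
\bar q_B(a)=\frac{\Theta_B}{\sqrt{2\pi\ell}}\exp\Big(-\frac12\sum_{k\in B}(a-\theta_k)^2\Big).$$
Neither quantity involves $p$. For $\ell\le W$, Jensen's inequality gives
$$1\ge\Theta_B\ge\exp(-C\ell^{3/2}/n)\gtrsim1.\tag{4.1}$$

**THEOREM 4.1.** – *Assume (F), (E) and (T). Uniformly over 3-regular pairs $(B,a)$ of length $\ell>L$,*
$$q_B^*(a)=\bar q_B(a)\big(1+\widetilde O(\ell^{-1/3})\big).$$

The proof first turns the curvature into an area penalty by exponential tilting. For Brownian motion this idea appears in [12]; see [17] for random walks above curved boundaries. We then compare the killed walk with killed Brownian motion, keeping track of the overshoot in the spirit of Siegmund [18]. Sharp rates for conditioned walks with i.i.d. steps are known (see [4] and its references). We need total variation bounds for steps with varying laws, so we give a direct argument.

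Relabel $B$ as $\{1,\dots,\ell\}$, and write $\mu_k=a-\theta_k$, $T=T(a)$ and $X=-\varepsilon_1$. Regularity gives
$$\ell\lesssim n^{2/3},\qquad|\mu_k|\lesssim\ell^{-1/2},\qquad\sqrt\ell\lesssim T\lesssim n^{1/3},\qquad T|\mu_k|\le6\beta\omega=o(\log n).$$
Given densities $g_k$ and numbers $v_k\ge0$, define for $0\le s<t\le\ell$ and $x,y\ge0$
$$K^v_{s,t}(x,y)=\int_{(0,\infty)^{t-s-1}}\prod_{k=s+1}^tg_k(z_k-z_{k-1})\prod_{s<k<t}e^{-v_kz_k}\,dz,\qquad z_s=x,\quad z_t=y.$$
We write $K_{s,t}$ when all $v_k$ vanish.

**LEMMA 4.1.** – *There are independent centered variables $\xi_k$ with densities $g_k$, and numbers $v_k=(\theta_k-\theta_{k+1})(1+\widetilde O(\ell^{-1/2}))$, such that*
$$q_B^*(a)=\ell\,K^v_{0,\ell}(0,0)\exp\Big(-\frac12\sum_k\mu_k^2+\widetilde O(\ell^{-1/2})\Big).\tag{4.2}$$
*With $\Gamma_k(t)=\mathbb P(\xi_k\le t)-\mathbb P(X\le t)$ and a constant $c>0$, they satisfy*
$$|\mathbb E\xi_k^2-1|+\|\Gamma_k\|_\infty+\int(1+|t|)|\Gamma_k(t)|\,dt\lesssim\ell^{-1/2},\tag{4.3}$$
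$$\mathbb E|\xi_k|^3+\|g_k\|_\infty\lesssim1,\qquad|\xi_k|\lesssim n^{1/3},\qquad|\mathbb Ee^{it\xi_k}|\le e^{-c(t^2\wedge1)}.\tag{4.4}$$

*Proof.* – Let $\Lambda(\lambda)=\log\mathbb E[e^{\lambda X};|X|\le T]$ and $p^\lambda(x)=p(-x)e^{\lambda x-\Lambda(\lambda)}\mathbb 1_{|x|\le T}$. For $|\lambda|\le2\max_k|\mu_k|+1/T$ we have $e^{|\lambda|T}\lesssim1$, so (2.5) gives
$$\int(1+x^2)\,|p^\lambda(x)-p(-x)|\,dx\lesssim\ell^{-1/2}.\tag{4.5}$$
Hence $\Lambda''=1+\widetilde O(\ell^{-1/2})$ in this range. Also $\Lambda(0)=\widetilde O(T^{-3})$ and $\Lambda'(0)=\widetilde O(T^{-2})$. The equation $\Lambda'(\lambda_k)=-\mu_k$ therefore has a solution in this range, and
$$\lambda_k=-\mu_k+\widetilde O(1/\ell),\qquad\Lambda(\lambda_k)+\lambda_k\mu_k=-\mu_k^2/2+\widetilde O(\ell^{-3/2}).$$

Set $g_k(x)=p^{\lambda_k}(x-\mu_k)$ and $v_k=\lambda_k-\lambda_{k+1}$. The estimate of $v_k$ follows from that of $\Lambda''$. As $z_0=z_\ell=0$, we have $\sum\lambda_k(z_k-z_{k-1})=\sum v_kz_k$, and substitution gives (4.2).

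The bound (4.3) follows from (4.5), the boundedness of $p$, and $|\mu_k|\lesssim\ell^{-1/2}$. The first two bounds in (4.4) follow from (2.5) and the truncation. For the last, $p^{\lambda_k}(x)\ge\frac12p(-x)\mathbb 1_{|x|\le2}$ for large $n$. Thus, up to translation, all the $g_k$ contain one fixed absolutely continuous component. $\square$

Properties (4.3) and (4.4) also hold for the reversed steps $-\xi_{\ell+1-k}$, with $-X$ in place of $X$. Every estimate below therefore has a time-reversed version. Let $Z$ be the walk with steps $\xi_k$ started from $x\ge0$ at time $s$, and let $\tau=\inf\{k>s:Z_k\le0\}$.

**LEMMA 4.2.** – *With $m=t-s$, the density $g_{s,t}$ of $Z_t-Z_s$ satisfies*
$$\|g_{s,t}\|_\infty+\|g_{s,t}-\varphi_m\|_1\lesssim m^{-1/2}.\tag{4.6}$$
*Moreover,*
$$\mathbb E_x[Z_t;\tau>t]\lesssim1+x,\qquad\mathbb P_x(\tau>t)\lesssim(1+x)/\sqrt m,\tag{4.7}$$
$$K_{s,t}(x,y)\lesssim\frac1{\sqrt m}\Big(1\wedge\frac{1+x}{\sqrt m}\Big)\Big(1\wedge\frac{1+y}{\sqrt m}\Big),\tag{4.8}$$
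$$yK_{0,t}(0,y)\lesssim t^{-1/2}+n^{1/3}\mathbb 1_{t\le2}.\tag{4.9}$$

*Proof.* – Let $\chi_k$ be the characteristic function of $\xi_k$, and let $m\ge2$. For $|u|\le1$, telescoping gives
$$\Big|\prod\chi_k(u)-e^{-mu^2/2}\Big|\lesssim m(\ell^{-1/2}u^2+|u|^3)e^{-c'mu^2}.$$
Since $\int|\chi_k|^2\lesssim1$, the integral of $|\prod\chi_k|$ over $|u|>1$ is $\lesssim e^{-cm}$. Fourier inversion gives $\|g_{s,t}-\varphi_m\|_\infty\lesssim1/m$, which is trivial for $m=1$. Splitting $2\int(\varphi_m-g_{s,t})^+$ at $\pm\sqrt m\log n$ gives (4.6).

Next we bound the overshoot. Let $G_j$ be the supremum, over starting times and points, of the expected number of visits to $[j,j+1)$ before $\tau\wedge\ell$. By (4.6), there is an integer $r\lesssim(j+1)^2$ such that any $r$ consecutive steps have sum below $-j-1$ with probability at least $1/3$. Also by (4.6), the expected number of visits during $r$ steps is $\lesssim\sqrt r$. The Markov property gives $G_j\le\widetilde O(\sqrt r)+\frac23G_j$, so $G_j\lesssim j+1$.

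For $z\ge0$, (4.4) gives
$$\mathbb E\big[((z+\xi_k)^-)^d\big]\lesssim(1+z)^{d-3}\mathbb 1_{z\le n},\qquad d=1,2.\tag{4.10}$$
Hence $\mathbb E_x[|Z_\tau|;\tau\le t]\lesssim\sum_{j\le n}G_j(1+j)^{-2}\lesssim1$, and optional stopping gives the first part of (4.7).

Both $Z_t^+$ and $\mathbb 1_{\tau>t}$ increase with the steps. By Harris' inequality,
$$\mathbb E_x[Z_t;\tau>t]\ge\mathbb E_xZ_t^+\;\mathbb P_x(\tau>t).$$
Rosenthal's inequality gives $\mathbb E|Z_t-Z_s|^3\lesssim m^{3/2}$, so $\mathbb E_xZ_t^+\gtrsim\sqrt m$ by Hölder's inequality. This proves (4.7).

For $m\ge3$, cut the time interval into three nearly equal parts. Apply (4.7) to the first part, (4.6) to the second, and the reversed form of (4.7) to the third. This gives (4.8).

For (4.9), keep the positivity constraint on the first part only, and bound $y$ by the sum of the absolute increments over the three parts. In each of the three resulting terms, bound by (4.6) the density of an unconstrained increment that does not appear as a factor. The remaining expectation is $\widetilde O(1)$ by (4.7). The cases $m\le2$ follow directly from (4.4). $\square$

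Now consider the i.i.d. walk with steps distributed as $X$. Let $H$ be the absolute value of its first descending ladder height, let $h=\mathbb EH$, and define $h'$ likewise from $-X$. Spitzer's formula [9, XVIII.5] gives
$$hh'=1/2.\tag{4.11}$$
Let $U$ be the renewal measure of $H$, including its atom at zero. Let $\varsigma=hU-\mathrm{Leb}$ on $[0,\infty)$.

**LEMMA 4.3.** – *For each $\eta\in(0,1)$, we have $|\varsigma|[0,x]\le C_\eta(1+x)^\eta$.*

*Proof.* – The variable $H$ has a density. Since $\mathbb E|X|^{3-\eta}<\infty$, we have $\mathbb EH^{2-\eta}<\infty$ by [5]. Put $e_1(x)=\mathbb P(H>x)/h$ and $e_2(x)=\int_x^\infty e_1$, so that $\int_0^xe_2\le C_\eta(1+x)^\eta$. With tildes denoting Laplace transforms,
$$\tilde\varsigma(z)=\frac h{1-\tilde H(z)}-\frac1z=\frac{\tilde e_2(z)+1-\tilde e_1(z)}{\tilde e_1(z)+(1-\tilde H(z))/h}.$$
The last denominator equals $(1+z)\tilde e_1(z)$ and has no zero in $\operatorname{Re}z\ge0$. It is $1/h$ plus the transform of an integrable function. By the Paley–Wiener theorem [11, Theorem 2.4.1], its reciprocal is the transform of a finite signed measure on $[0,\infty)$. Convolving this measure with $e_2+\delta_0-e_1$ proves the bound. $\square$

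The corresponding Brownian kernels are
$$\bar K_m(x,y)=\varphi_m(y-x)-\varphi_m(y+x),\qquad\bar k_m(y)=\partial_x\bar K_m(0,y)=2y\varphi_m(y)/m.$$

**LEMMA 4.4.** – *With norms taken on $(0,\infty)$,*
$$\sup_{x\ge0}\|K_{s,s+m}(x,\cdot)-\bar K_m(x,\cdot)\|_1\lesssim m^{-1/3},\qquad\|K_{0,m}(0,\cdot)-h\bar k_m\|_1\lesssim m^{-5/6}.$$

*Proof.* – We may take $s=0$ and $m\ge27$. Let $u$ be an odd measurable function with $|u|\le1$, and put $u_k=u*\varphi_{m-k}$. Then $u_k(0)=0$ and $\|u_k^{(j)}\|_\infty\le C(m-k)^{-j/2}$ for $j\le3$. Also
$$u_0(x)=\int_0^\infty\bar K_m(x,y)u(y)\,dy,\qquad u_0'(0)=\int_0^\infty\bar k_m(y)u(y)\,dy.$$
Set $r=\lceil m^{2/3}\rceil$, $m'=m-r$ and $\rho=1\wedge((1+x)/\sqrt m)$.

We first remove the last $r$ steps. By (4.6) and Doob's inequality, for the walk started from $z>0$ at time $m'$,
$$\big|\mathbb E_z[u(Z_m);\tau>m]-u_{m'}(z)\big|\lesssim r^{-1/2}+\big(1\wedge r^{3/2}z^{-3}\big).$$
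The function $K_{0,m'}(x,z)$ is $\lesssim\rho(1+z)/m$ and has integral $\lesssim\rho$. The integrated error is therefore $\lesssim\rho(r^{-1/2}+r/m)\lesssim\rho m^{-1/3}$.

For $k\le m'$, Taylor's formula gives $|\mathbb Eu_k(z+\xi_k)-u_{k-1}(z)|\lesssim(m-k)^{-3/2}$. Moreover, $\mathbb P_x(\tau\ge k)\lesssim\rho\sqrt{m/k}$. Telescoping up to $\tau\wedge m'$ yields
$$\mathbb E_x[u(Z_m);\tau>m]=u_0(x)-\mathbb E_x[u_\tau(Z_\tau);\tau\le m']+\widetilde O(\rho m^{-1/3}).\tag{4.12}$$
By (4.8) and (4.10),
$$\mathbb E_x[|Z_\tau|;\tau=k]\lesssim k^{-1},\qquad\mathbb E_0[|Z_\tau|;\tau=k]\lesssim k^{-3/2},\qquad\mathbb E_0[Z_\tau^2;\tau=k]\lesssim k^{-1}.$$
Since $|u_k(z)|\le C|z|/\sqrt{m-k}$, the expectation on the right of (4.12) is $\widetilde O(m^{-1/2})$. This proves the first assertion.

Now let $x=0$ and $m''=\lfloor m/2\rfloor$. The times $\tau>m''$ contribute $\widetilde O(1/m)$ to that expectation. For $k\le m''$,
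$$|u_k(z)-u_0'(0)z|\le C(k|z|m^{-3/2}+z^2/m).$$
Therefore
$$\mathbb E_0[u(Z_m);\tau>m]=u_0'(0)\,\mathbb E_0[|Z_\tau|;\tau\le m'']+\widetilde O(m^{-5/6}).$$
It remains to prove that
$$\mathbb E_0[|Z_\tau|;\tau\le m'']=h+\widetilde O(m^{-1/2}).\tag{4.13}$$

Let $w(z)=-z$ for $z\le0$. For $z>0$, let $w(z)$ be the mean overshoot below zero of the i.i.d. walk started from $z$. Then $\mathbb Ew(X)=h$. For $z>0$ we have $\mathbb Ew(z+X)=w(z)$ and, by Wald's identity, $w(z)=\varsigma[0,z)$. The defect $\gamma_k(z)=\mathbb Ew(z+\xi_k)-\mathbb Ew(z+X)$ satisfies
$$|\gamma_k(z)|\le\int|\Gamma_k(t-z)|\,|\varsigma|(dt)+\int_{-\infty}^{-z}|\Gamma_k(t)|\,dt.$$
By (4.3) and Lemma 4.3,
$$|\gamma_1(0)|+\int_0^{n^2}|\gamma_k(z)|\,dz\lesssim\ell^{-1/2}.$$
Here the integral is bounded by Fubini's theorem. For $\gamma_1(0)$ we use $\|\Gamma_1\|_\infty$ on $[0,n^2]$, and $|\Gamma_1(t)|\le t^{-2}$ beyond.

The walk stays below $n^2$, and $K_{0,k}(0,\cdot)\lesssim1/k$. Telescoping thus gives $\mathbb E_0w(Z_{\tau\wedge m''})=h+\widetilde O(\ell^{-1/2})$. Finally, $\mathbb E_0[w(Z_{m''});\tau>m'']\lesssim m^{-1/2}$ by Lemma 4.3 and (4.7). This proves (4.13). $\square$

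*Proof of Theorem 4.1.* – Fix the state $0$ at times $0$ and $\ell$. For $0<s<t<\ell$ set $\bar K_{s,t}=\bar K_{t-s}$. At the endpoints set
$$\bar K_{0,t}=h\bar k_t,\qquad\bar K_{s,\ell}=h'\bar k_{\ell-s},\qquad\bar K_{0,\ell}=hh'\int_0^\infty\bar k_s\bar k_{\ell-s}=(2\pi\ell^3)^{-1/2}.$$
The last equality uses (4.11); this is where the dependence on $p$ cancels. These kernels satisfy the Chapman–Kolmogorov equations. Define $\bar K^v$ by inserting the factors $e^{-v_kz_k}$ at intermediate times. The finite-dimensional laws of the Brownian excursion, together with (4.1) and the estimate of $v_k$, give
$$\bar K^v_{0,\ell}=(2\pi\ell^3)^{-1/2}\,\Theta_B\,\big(1+\widetilde O(\ell^{-1/2})\big).\tag{4.14}$$

Let $V_k(z)=1-e^{-v_kz}\in[0,Cz/n]$. For two families of kernels write
$$(AVA')_{s,t}(x,y)=\sum_{s<k<t}\int_0^\infty A_{s,k}(x,z)V_k(z)A'_{k,t}(z,y)\,dz.$$
Expanding $\prod(1-V_k)$ gives $K^v=K-K^vVK$ and $\bar K^v=\bar K-\bar KV\bar K^v$. With $\Delta=K-\bar K$, it follows that
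$$K^v-\bar K^v=\Delta-\Delta V\bar K^v-K^vV\Delta+K^vV\Delta V\bar K^v.$$

We bound the four terms at $(0,\ell)$. We use $K^v\le K$, $\bar K^v\le\bar K$, the bound $y\bar k_m(y)\le Cm^{-1/2}$, and Lemmas 4.2 and 4.4 with their reversed forms. For $s=\lfloor\ell/2\rfloor$, the first term satisfies
$$|\Delta_{0,\ell}|\le\|\Delta_{0,s}\|_1\|K_{s,\ell}\|_\infty+\|\bar K_{0,s}\|_\infty\|\Delta_{s,\ell}\|_1\lesssim\ell^{-11/6}.$$
The second and third are
$$\lesssim n^{-1}\sum_{0<t<\ell}t^{-5/6}(\ell-t)^{-1/2}+n^{-2/3}\ell^{-5/6}\lesssim\ell^{-11/6}.$$
Since $\int xK_{0,s}(0,x)\,dx\lesssim1$, the fourth is
$$\lesssim n^{-2}\sum_{0<s<t<\ell}(t-s)^{-1/3}(\ell-t)^{-1/2}\lesssim n^{-2}\ell^{7/6}\lesssim\ell^{-11/6}.$$
By (4.1) and (4.14), $\bar K^v_{0,\ell}\gtrsim\ell^{-3/2}$. The relative error is therefore $\widetilde O(\ell^{-1/3})$, and (4.2) completes the proof. $\square$

## 5. Global behaviour: the law of $\widehat F_n$

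### 5.1. Main results

Call a face an *anchor* if its length exceeds $\sqrt n$. Attach each short face to the first anchor on its right, or to the last anchor if there is none on its right. Let $\Pi_n$ be the set of pairs $(\ell,a)$ of the short faces. Let $\Psi_n$ be the configuration obtained by deleting the short faces and adding their lengths to their anchors. If there is no anchor, let $\Psi_n$ be the original configuration.

The pair $(\Pi_n,\Psi_n)$ determines $\widehat F_n$, because the anchors keep their values and are still the only faces longer than $\sqrt n$.

**THEOREM 5.1.** – *Assume (F), (E) and (T), and let $L=\lfloor n^{1/100}\rfloor$. Then*
$$d_{TV}\Big(\mathcal L(\Pi_n,\Psi_n),\ \mathcal L(\Pi_{\le L})\otimes\mathcal L(\Psi_n^\circ)\Big)\to0,$$
*where $\Pi$ is the Poisson process with intensity (3.1).*

In particular, every statistic of $\Psi_n$, with no continuity requirement, has asymptotically the same law as under Gaussian errors. For the whole estimator we obtain an exact limit.

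**THEOREM 5.2.** – *Assume (F), and let $p$ and $p'$ satisfy (E) and (T). Let $\mathbf P_{n,p}$ be the law of $\widehat F_n$ under the error density $p$. Then*
$$\lim_{n\to\infty}d_{TV}(\mathbf P_{n,p},\mathbf P_{n,p'})=d_{TV}(\mathbf Q_p,\mathbf Q_{p'}).$$
*If the error laws differ, this limit lies strictly between $0$ and $1$. Moreover, $\mathbf P_{n,p}$ is contiguous with respect to $\mathbf P_{n,\varphi_1}$.*

So no test based on the isotonic estimator can consistently distinguish two such error laws, even when $f$ is known. For a coupling of model (1.1) with the Gaussian model, let
$$D_n=\#\{i\le n:\widehat\theta_i\ne\widehat\theta_i^\circ\}.$$
Our main result is the following.

**THEOREM 5.3.** – *Assume (F) and (E). The following are equivalent:*

(i) *condition (T) holds;*

(ii) *there is a sequence of couplings with $D_n=O_{\mathbb P}(1)$;*

(iii) *there is a sequence of couplings with $D_n=O_{\mathbb P}(n^{2/3})$.*

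*For the couplings in (ii) and every $r>0$,*
$$\sup_t|\widehat F_n(t)-\widehat F_n^\circ(t)|=O_{\mathbb P}(1/n),\qquad\int_0^1|\widehat f_n-f|^r-\int_0^1|\widehat f_n^\circ-f|^r=O_{\mathbb P}(1/n).\tag{5.1}$$

The order in (ii) is optimal: by Theorem 5.2, every sequence of couplings has $\liminf\mathbb P(D_n\ge1)>0$ when the errors are not Gaussian. Some smoothness of the error law is also needed. For discrete errors, $\widehat\theta$ takes countably many values, so $D_n=n$ almost surely.

Limit theorems now transfer directly from the Gaussian model. For example, the central limit theorem for the $\mathbb L_r$-error, $1\le r<5/2$, has normalization $n^{1/6+r/3}=o(n)$; see [6, Theorem 2 and the end of Section 2]. By (5.1), it holds under (F), (E) and (T).

### 5.2. Proofs

*Proof of Theorem 5.1.* – We approximate the density of $(\Pi_n,\Psi_n)$ on a product set.

*Step 1: the product set.* Let $\alpha_n\to\infty$ slowly, as specified in Step 4, and put $\mathcal S=\{1,\dots,L\}\times[-\alpha_n,\alpha_n]$. Let $\mathcal A$ be the family of subsets of $\mathcal S$ with at most $L$ points. Let $\mathcal B$ be the set of configurations such that:

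- all faces are long and 2-regular, and they are $2J$-sparse;
- at most $n^{3/10}$ faces are not anchors;
- no length lies in $(\sqrt n,\sqrt n+L^2]$.

Such a configuration has an anchor. By (2.2) and the strong law of large numbers,
$$\max_k|\widehat\theta_k|=O_{\mathbb P}(1).\tag{5.2}$$
By Lemma 2.3(ii), on $\mathcal E$ the expected number of short faces is $\widetilde O(\sqrt L)$ and that of non-anchors is $\widetilde O(n^{1/4})$. The expected number of faces with length in $(\sqrt n,\sqrt n+L^2]$ is $\widetilde O(L^2n^{-1/4})$. When $\Pi_n\in\mathcal A$, passing to $\Psi_n$ moves each endpoint of a long face by at most $L^2$. With Lemmas 2.2 and 2.3(iii), this shows that
$$\mathbb P\big((\Pi_n,\Psi_n)\in\mathcal A\times\mathcal B\big)\to1.$$

Conversely, almost every $(\pi,\psi)\in\mathcal A\times\mathcal B$ comes from exactly one configuration. It is obtained by inserting the points of $\pi$ and shortening their anchors, which remain anchors by the last condition on $\mathcal B$. This correspondence alters only integer coordinates, so it preserves the reference measure. Denote the set of these configurations by $\mathcal G$. In each of them, the long faces are 3-regular and $4J$-sparse, and all lengths are at most $W$.

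*Step 2: replacing the long factors.* Let
$$Q^*=\prod_{\rm short}q_B(a)\prod_{\rm long}q_B^*(a).$$
This is the density of the configuration on the event that $|\varepsilon_k|\le T(a)$ throughout each long face. That event contains $\mathcal E$. Hence $Q^*\mathbb 1_{\mathcal G}$ lies below the true density and differs from it by $o(1)$ in $\mathbb L_1$.

For long 3-regular pairs set $\delta_B(a)=\log(\bar q_B(a)/q_B^*(a))$. By Theorem 4.1, $|\delta_B(a)|\lesssim\ell^{-1/3}$. Cut $\{1,\dots,n\}$ into consecutive blocks $I_j$ of length $W$, the last possibly shorter. Define
$$R_j=\sum_{B\text{ starts in }I_j,\ |B|>L}\delta_B(\bar y_B)\mathbb 1_{A_B}$$
if at most $4J$ of these events $A_B$ occur, and $R_j=0$ otherwise.

Suppose the configuration is in $\mathcal G$. Every long face then satisfies $A_B$. Conversely, if $A_B$ occurs, the faces meeting $B$ lie within distance $W$ of $B$. They are thus faces of the restricted data, and $B$ must be one of them. Consequently
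$$\sum_jR_j=\sum_{\rm long}\delta_B(a)\qquad\text{on }\mathcal G.$$

We have $|R_j|\lesssim JL^{-1/3}$, so $R_j\to0$ uniformly. Use this bound for the boundedly many $I_j$ near the ends, and use the Cauchy–Schwarz inequality with Lemma 2.3(i) for the others. This gives
$$\sum_j\mathbb ER_j^2\lesssim J^2L^{-2/3}+J\sum_{\ell>L}\ell^{-1/2}\ell^{-2/3}\lesssim L^{-1/12}.$$

Each $R_j$ depends only on the errors in $I_{j-1}\cup\dots\cup I_{j+2}$. The $R_j$ are therefore independent within each residue class modulo 4. For $R=\sum_j(R_j-\mathbb ER_j)$, Hölder's inequality gives
$$\mathbb Ee^{2R}\le\exp\Big(C\sum_j\mathbb ER_j^2\Big)\to1.$$
As $\mathbb Ee^R\ge1$, we obtain $\mathbb E|e^R-1|\to0$.

Put $c_n=\exp(-\sum_j\mathbb ER_j)$. Since $Q^*$ lies below the true density, the latter differs by $o(1)$ in $\mathbb L_1$ from
$$e^RQ^*\mathbb 1_{\mathcal G}=c_n\mathbb 1_{\mathcal G}\prod_{\rm short}q_B(a)\prod_{\rm long}\bar q_B(a).\tag{5.3}$$

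*Step 3: moving the long faces.* Let $\bar Q(\psi)$ be the product of $\bar q_B(a)$ over the faces of $\psi$. We claim that, uniformly on $\mathcal A\times\mathcal B$,
$$\prod_{\rm long}\bar q_B(a)=(1+o(1))\,\bar Q(\psi).\tag{5.4}$$

Consider first a face that is only translated, by at most $L^2$. The sum $\sum_B(a-\theta_k)^2$ changes by $\widetilde O(\sqrt\ell\,L^2/n)$. Each difference $\theta_k-\theta_{k+1}$ changes by $O(L^2/n^2)$. By (4.1), $\log\bar q_B(a)$ changes by $\widetilde O(L^2n^{-2/3})$. There are $\widetilde O(Jn^{1/3})$ faces, so the total change is $o(1)$.

At most $L$ faces change length, and they are anchors. We have $\mathbb E|\mathbf e(t)-\mathbf e(t')|\le C|t-t'|^{1/2}$. The sum in the exponent of $\Theta_B$ is therefore within $\widetilde O(\ell^{-1/2})$, in $\mathbb L_1$, of
$$n^{-1}\ell^{3/2}|f'(i/n)|\int_0^1\mathbf e(t)\,dt.$$
For each such face, $\log\bar q_B(a)$ thus changes by $\widetilde O(\ell^{-1/2}+L^2/\ell)=\widetilde O(n^{-1/4})$. The total is again $o(1)$, which proves (5.4).

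*Step 4: the short factors.* A short face of value $a$ is inserted within $L^2$ of the place where $\psi$ crosses the level $a$. Since $\psi$ is 2-regular,
$$|a^*-\bar\theta_B|\le\eta_n:=3\omega/\sqrt N.$$
This also holds for insertion at either end, because $f(1)\le a^*\le f(0)$. Define
$$\nu^+(\ell,a)=\sup_{|u|\le\eta_n}p_\ell(\ell(a-a^*+u)),\qquad\nu^-(\ell,a)=\Big(\inf_{|u|\le\eta_n}p_\ell(\ell(a-a^*+u))-C\ell^4/n\Big)^+.$$
By (2.4), both $q_B(a)$ and $\nu_p(\ell,a)$ lie between $\nu^-$ and $\nu^+$. We claim that
$$\int_{\mathcal S}(\nu^+-\nu^-)\to0.\tag{5.5}$$
It suffices to prove this for fixed $\alpha_n=\alpha$, and then let $\alpha_n$ grow slowly.

For $\ell=1$, assumption (E) says that $p$ is continuous at $a-a^*$ for almost every $a$, so dominated convergence applies. For $\ell\ge2$, let $\chi\in\mathbb L_2$ be the characteristic function of $p$. The oscillation of $p_\ell$ in question is at most
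$$\int|\chi(t)|^\ell\,\big(1\wedge\ell\eta_n|t|\big)\,dt.$$
Summed over $\ell\le L$, the range $|t|\le1$ contributes $O(L^2\eta_n)=o(1)$. The range $|t|>1$ contributes $o(1)$ by dominated convergence, since $\sup_{|t|>1}|\chi(t)|<1$. As $L^5/n\to0$, (5.5) follows.

Take all masses on $\mathcal S$. Since $|\nu_p|=O(\sqrt L)$, we have $\int_{\mathcal A}\prod_\pi\nu_p\,d\pi\sim e^{|\nu_p|}$. Uniformly in $\psi\in\mathcal B$,
$$\int_{\mathcal A}\Big|\prod_{\rm short}q_B(a)-\prod_\pi\nu_p\Big|\,d\pi\le e^{|\nu^+|}-e^{|\nu^-|}=o\big(e^{|\nu_p|}\big).$$
With (5.3) and (5.4), this shows that the density of $(\Pi_n,\Psi_n)$ is within $o(1)$ in $\mathbb L_1$ of the probability density proportional to
$$\Big(\mathbb 1_{\mathcal A}(\pi)\prod_\pi\nu_p\Big)\cdot\big(\mathbb 1_{\mathcal B}(\psi)\bar Q(\psi)\big).$$
By (3.2), the first factor, once normalized, is within $o(1)$ of the density of $\Pi_{\le L}$. The second factor is the same for $p$ and for Gaussian errors. Applying the result to Gaussian errors identifies it, up to $o(1)$, with the density of $\Psi_n^\circ$. $\square$

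*Proof of Theorem 5.2.* – The map $\widehat F_n\mapsto(\Pi_n,\Psi_n)$ is one-to-one and does not depend on $p$. By Theorem 5.1, $d_{TV}(\mathbf P_{n,p},\mathbf P_{n,p'})$ differs by $o(1)$ from the distance between the restrictions of $\mathbf Q_p$ and $\mathbf Q_{p'}$ to $\{\ell\le L\}$. That distance increases to $d_{TV}(\mathbf Q_p,\mathbf Q_{p'})$.

Lemma 3.1 gives the strict inequalities. It also gives $\mathbf Q_p\ll\mathbf Q_{\varphi_1}$, which implies contiguity of the restrictions. Contiguity of $\mathbf P_{n,p}$ then follows from Theorem 5.1. $\square$

*Proof of Theorem 5.3.* – Clearly (ii) implies (iii), and (5.1) follows from (ii) and (5.2).

*(i) implies (ii).* Couple $\Pi$ and $\Pi^\circ$ as in Lemma 3.2. Independently, let $\psi$ have the law of $\Psi_n^\circ$. By Theorem 5.1, we can construct both regression models so that, with probability tending to one,
$$(\Pi_n,\Psi_n)=(\Pi_{\le L},\psi),\qquad(\Pi_n^\circ,\Psi_n^\circ)=(\Pi^\circ_{\le L},\psi),$$
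with $\psi\in\mathcal B$ and at most $L$ short faces in each model. Fix $b$ so large that $\Phi_b(\Pi)=\Phi_b(\Pi^\circ)$ with probability close to one, and work on these events.

Consider first the points with $\ell\le b$ and value in $[f(1),f(0)]$. Call such a point *isolated* if the next face on its right is an anchor. By regularity, any subinterval of $[f(1),f(0)]$ containing no value of $\psi$ has length $\widetilde O(N^{-1/2})$. The configuration $\psi$ has at most $n^{3/10}$ non-anchors, and $\Pi_{\le L}$ has $O(\sqrt L)$ points on average. By Mecke's formula, the expected number of non-isolated points in either model is
$$\widetilde O\big((n^{3/10}+\sqrt L)N^{-1/2}\big)=o(1).$$
Deleting an isolated point and returning its length $\ell$ to its anchor changes exactly $\ell$ fitted values. We can therefore delete all these points, in both models, at a cost of $O_{\mathbb P}(1)$ changes.

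The remaining short faces differ only in the points with $\ell\le b$ and value outside $[f(1),f(0)]$. These points are finite in number and do not depend on $n$. So there is a random $x>0$, not depending on $n$, such that all of them satisfy $|a-a^*|>x$. All faces of $\psi$ satisfy $|a-a^*|\le2\omega/\sqrt L\to0$. For large $n$, the differing points above $f(0)$ are thus attached to the first anchor, and those below $f(1)$ to the last.

On each side their total lengths agree in the two models, because $\Phi_b(\Pi)=\Phi_b(\Pi^\circ)$. Hence every face with $|a-a^*|\le x$ has the same value, length and position in both models. By (3.2), the total length of the other faces is bounded by a finite random variable that does not depend on $n$. This proves $D_n=O_{\mathbb P}(1)$.

*(iii) implies (i).* Let $r_n=(\log n/n)^{1/3}$. In the Gaussian model, apply (2.2) with the Gaussian tail bound on all blocks of length at least $nr_n$. With probability tending to one, this gives $|\widehat\theta^\circ_k-\theta_k|\le C_1r_n$ for $n/8\le k\le7n/8$.

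Both fitted sequences are non-increasing, so
$$\widehat\theta^\circ_{k+D_n}\le\widehat\theta_k\le\widehat\theta^\circ_{k-D_n}$$
whenever these indices exist. Under (iii), $D_n\le nr_n$ with probability tending to one. Hence, with probability tending to one, $|\widehat\theta_k-\theta_k|\le C_2r_n$ for $n/4\le k\le3n/4$. By (F), every face meeting $[n/3,2n/3]$ then satisfies
$$|B|\le w_n:=C_3nr_n,\qquad\Big|\sum_{k\in B}\varepsilon_k\Big|=\Big|\sum_{k\in B}(\widehat\theta_k-\theta_k)\Big|\le t_n:=C_2C_3\,n^{1/3}(\log n)^{2/3}.\tag{5.6}$$

Suppose (T) fails, and put $\pi_n=\mathbb P(|\varepsilon_1|>2t_n)$. We have $t_{n+1}/t_n\to1$, and $t_n^3/(\log t_n)^2$ is of order $n$. Therefore $n\pi_n$ is bounded away from zero along a subsequence.

For $n/3\le k\le2n/3$, let $O_k$ be the event that $|\varepsilon_k|>2t_n$ and
$$\max_{m\le w_n}\big(|S_{k+m}-S_k|\vee|S_{k-1}-S_{k-1-m}|\big)\le t_n/2.$$
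As $w_n/t_n^2\to0$, Kolmogorov's inequality gives $\pi_n/2\le\mathbb P(O_k)\le\pi_n$ for large $n$. Also $\mathbb P(O_k\cap O_{k'})\le\pi_n^2$ for $k\ne k'$. By the second moment inequality, $\mathbb P(\bigcup_kO_k)$ is bounded away from zero along the subsequence.

On $O_k$, no block containing $k$ satisfies (5.6). This contradiction proves (T). $\square$

## REFERENCES

[1] J. Abramson, J. Pitman, Concave majorants of random walks and related Poisson processes, *Combin. Probab. Comput.* 20 (2011) 651–682; arXiv:1011.3262.

[2] P. Bártfai, Die Bestimmung der zu einem wiederkehrenden Prozess gehörenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation, *Studia Sci. Math. Hungar.* 1 (1966) 161–168.

[3] R. Dai, H. Song, R.F. Barber, G. Raskutti, The bias of isotonic regression, arXiv:1908.04462.

[4] D. Denisov, A. Tarasov, V. Wachtel, Asymptotic expansions for normal deviations of random walks conditioned to stay positive, arXiv:2412.09145.

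[5] R.A. Doney, Moments of ladder heights in random walks, *J. Appl. Probab.* 17 (1980) 248–252.

[6] C. Durot, On the $\mathbb L_p$-error of monotonicity constrained estimators, *Ann. Statist.* 35 (2007) 1080–1104.

[7] C. Durot, V.N. Kulikov, H.P. Lopuhaä, The limit distribution of the $L_\infty$-error of Grenander-type estimators, *Ann. Statist.* 40 (2012) 1578–1608.

[8] C. Durot, A.-S. Tocquet, On the distance between the empirical process and its concave majorant in a monotone regression framework, *Ann. Inst. H. Poincaré Probab. Statist.* 39 (2003) 217–240.

[9] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

[10] S. Goldstein, Maximal coupling, *Z. Wahrsch. Verw. Gebiete* 46 (1979) 193–204.

[11] G. Gripenberg, S.-O. Londen, O. Staffans, *Volterra Integral and Functional Equations*, Cambridge Univ. Press, 1990.

[12] P. Groeneboom, Brownian motion with a parabolic drift and Airy functions, *Probab. Theory Related Fields* 81 (1989) 79–109.

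[13] Q. Han, K. Kato, Berry–Esseen bounds for Chernoff-type non-standard asymptotics in isotonic regression, arXiv:1910.09662.

[14] I.A. Ibragimov, Yu.V. Linnik, *Independent and Stationary Sequences of Random Variables*, Wolters-Noordhoff, 1971.

[15] J. Kiefer, J. Wolfowitz, Asymptotically minimax estimation of concave and convex distribution functions, *Z. Wahrsch. Verw. Gebiete* 34 (1976) 73–85.

[16] J. Komlós, P. Major, G. Tusnády, An approximation of partial sums of independent RV's and the sample DF. I, *Z. Wahrsch. Verw. Gebiete* 32 (1975) 111–131.

[17] S. Ott, Y. Velenik, Random walk conditioned to stay above a non-flat floor: curvature effects, arXiv:2511.09280.

[18] D. Siegmund, Corrected diffusion approximations in certain random walk problems, *Adv. in Appl. Probab.* 11 (1979) 701–719.

[19] J.A. Soloff, A. Guntuboyina, J. Pitman, Distribution-free properties of isotonic regression, arXiv:1812.04249.

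[20] F. Spitzer, A combinatorial lemma and its application to probability theory, *Trans. Amer. Math. Soc.* 82 (1956) 323–339.
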